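\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Regret Proof for Bayesian Selection of Fair Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Thompson sampling can select among classifiers online while trading accuracy against demographic parity. Its analysis is delicate because it samples accuracy and subgroup rates \textit{independently}, although it estimates them from the \textit{same} examples. Kher, Do, Zhong and Smyth (2026) proved gap-dependent and gap-free regret bounds under two assumptions on the optimal classifier: an information condition and an interiority condition. We give a short, self-contained proof of the same bounds, with the same dependence on every parameter. It rests on two one-dimensional lemmas, one about binomial counts and one about Beta densities, and it does not need interiority. A two-arm example shows that the information condition cannot also be deleted.
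\end{abstract}

\section{Introduction}

An organization with several prediction models may have to choose among them while already serving cases, querying one model per case. If it cares about both accuracy and fairness, it must learn three numbers for each model: how often it is correct, and how often it predicts a positive label in each of two subgroups. \citet{kher2026} treat this task as a multi-armed bandit and run Thompson sampling with a separate Beta posterior for each number.

To see the difficulty, suppose the best model's first few predictions make it look both inaccurate and unfair. The sampler treats these as independent pieces of evidence, and may wait a long time before trying the model again. A regret proof must show that such histories are rare enough to pay for the wait. In \citet{kher2026} this \textit{anti-concentration} estimate is the most involved part of the analysis, and it is the part that we simplify most.

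This paper makes three contributions:
\begin{itemize}
\item We give a simpler proof of the main theorem of \citet{kher2026}, their Theorem 5.1, which is stated with its hypotheses as their Theorem A.1. The proof invokes no lemma from that paper or from any other regret analysis.
\item We remove their assumption that the optimal arm's three means lie in $[0.01,0.99]$.
\item We show that without their other assumption, the information condition, regret can grow polynomially on a fixed instance.
\end{itemize}

\section{Related Work}

We draw on (i) regret analyses of Thompson sampling and (ii) classical facts about log-concavity and universal coding.

\paragraph{Online Selection of Fair Classifiers}
The model, algorithm, information condition and bounds are due to \citet{kher2026}, whose proof is the only earlier one we know. We keep three of its ideas. The first is to describe a history by four successive counts, handled by exponential tilting and the arcsine variable. The second is to fall back on a scalar argument once the fairness error is small. The third is to charge the wait for the optimal arm once for a whole set of competitors. Section~\ref{sec:approach} describes what we replace.

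\paragraph{Regret of Thompson Sampling}
The reduction of regret to a reciprocal optimism probability comes from \citet{agrawal2017near}, as does the geometric series in our scalar step. For combinatorial bandits with independent outcomes, \citet{wang2018} and \citet{perrault2020} bound the wait until every coordinate of a Beta draw lands in a small window. We use windows for only two of our three coordinates. \citet{phan2019} show that approximate posteriors can under-explore, and our counterexample is an instance of that effect.

\paragraph{Log-Concavity and Universal Coding}
Lemma~\ref{lem:beta}(a) is a form of the increasing hazard rate property of log-concave densities \citep{bagnoli2005}. The sum in Lemma~\ref{lem:moment} is a restricted Shtarkov sum \citep{shtarkov1987}, and its link to Fisher information is classical \citep{rissanen1996}. Mixing an optimizer with a small amount of another point, as in Lemma~\ref{lem:beta}(b), is a device used by \citet{blum1999} for portfolios. \citet{kher2026} also use it, mixing toward a box around the true parameter, which is where they need interiority.

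\section{Problem Statement}

There are $N$ arms, all always available, and a stream of IID cases. A case has a label $Y\in\{0,1\}$ and a subgroup $S\in\{0,1\}$, with $\pi_s=\Prb(S=s)$ and $\pi_{\min}=\min_s\pi_s>0$. Arm $a$ has a known cost $c_a\ge0$, a prediction $Z_a\in\{0,1\}$, and correctness $C_a=\1\{Z_a=Y\}$. Given a finite weight $\lambda\ge0$, put
\[
\rho_a=\Prb(C_a=1),\quad \mu_{a,s}=\Prb(Z_a=1\mid S=s),\quad
g_a=|\mu_{a,0}-\mu_{a,1}|,\quad U_a=\rho_a-\lambda g_a-c_a .
\]
Fix an arm $a^*$ of largest utility, and mark its quantities by the subscript $*$. Let $\Delta_a=U_*-U_a$, and let $K_a(T)$ be the number of selections of $a$ in $T$ rounds. The regret is $R_\lambda(T)=\sum_a\Delta_aK_a(T)$.

The learner starts with a $\mathrm{Beta}(1,1)$ prior on every $\rho_a$ and $\mu_{a,s}$. In round $t$ it draws all $\tilde\rho_a,\tilde\mu_{a,0},\tilde\mu_{a,1}$ independently from the current posteriors. It selects an arm $A_t$ maximizing $\tilde U_a=\tilde\rho_a-\lambda\tilde g_a-c_a$, where $\tilde g_a=|\tilde\mu_{a,0}-\tilde\mu_{a,1}|$. It then observes $(S,Z_{A_t},C_{A_t})$ without delay, and updates the posterior of $\rho_{A_t}$ with $C_{A_t}$ and that of $\mu_{A_t,S}$ with $Z_{A_t}$.

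Write $D$ for KL divergence, $d$ for its Bernoulli version, and $P_a$ for the law of $(S,Z_a,C_a)$. For a law $Q$ of $(S,Z,C)$, let $q_s=Q(S=s)$, $q_{Z,s}=Q(Z=1\mid S=s)$ and $q_C=Q(C=1)$. The \emph{information condition} of \citet{kher2026} requires that for every $Q$ with $D(Q\Vert P_*)<\infty$, some $(\rho,\mu_0,\mu_1)\in[0,1]^3$ satisfies
\begin{equation}\label{eq:info}
\rho-\lambda|\mu_0-\mu_1|-c_*\ge U_*
\qquad\text{and}\qquad
d(q_C,\rho)+\sum_s q_s\,d(q_{Z,s},\mu_s)\le D(Q\Vert P_*).
\end{equation}
Here and below, a divergence with weight zero counts as zero.

\section{Technical Approach: Two Windows and a Slide}
\label{sec:approach}

We need a lower bound on the probability that the optimal arm, after $n$ observations, draws a utility of at least $U_*-\epsilon$. Condition \eqref{eq:info} provides a target point. The obvious plan is to ask all three coordinates to land in windows of width proportional to $\epsilon$ around it. For small $n$ each window costs a factor of order $1/(\epsilon\sqrt n)$, so this plan gives $\epsilon^{-3}$ where the theorem needs $\epsilon^{-2}$.

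The main observation is that one window is unnecessary. The \emph{slide} $\mu_s\mapsto\mu_s+\tau(1-\mu_s)$, applied to both subgroups, never increases the fairness gap. We therefore let one subgroup draw determine $\tau$, and ask only the other to land in a window. A one-variable convexity estimate, valid up to the boundary of $[0,1]$, shows that this replaces the cost of one window by $O(\sqrt{\log T})$.

This bound is already strong enough to be summed over $n$ directly. It removes the need for several steps in \citet{kher2026}: the three-dimensional volume estimate, the gain in the exponent from the utility margin, the weighted and inverse-count moments, and the dyadic shells of histories. One unweighted moment remains, and we bound it by differentiating a probability mass function, with no estimate of binomial atoms. The window inequality also settles the scalar case in a few lines, replacing Lemma 2.9 of \citet{agrawal2017near} and the sharp binomial tail estimates behind it.

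\section{Theoretical Results}

Throughout, $\Lambda=\lambda/\sqrt{\pi_{\min}}$, and $C$ in a bound is a universal constant whose value may vary.

\begin{theorem}[Regret Bound without Interiority]\label{thm:main}
Suppose that $\lambda=0$ or that the information condition holds. For $T\ge2$ and every arm with $\Delta_a>0$,
\begin{equation}\label{eq:count}
\E[K_a(T)]\le\frac{C}{\Delta_a^2}\Big[\log T+\Lambda^2\log T+(\Lambda+\Lambda^2)(\log T)^{7/2}\Big].
\end{equation}
The regret satisfies the gap-dependent and gap-free bounds
\begin{align}
\E[R_\lambda(T)]&\le C\sum_{a:\Delta_a>0}\frac1{\Delta_a}\Big[\log T+\Lambda^2\log T+(\Lambda+\Lambda^2)(\log T)^{7/2}\Big],\label{eq:dep}\\
\E[R_\lambda(T)]&\le C\Big[\sqrt{NT\log T}+\Lambda\sqrt{NT\log T}+\sqrt{(\Lambda+\Lambda^2)\,T(\log T)^{7/2}}\Big].\label{eq:free}
\end{align}
If $N\ge(\log T)^{5/2}$ or $\Lambda\le N/(\log T)^{5/2}$, the last term of \eqref{eq:free} is at most the sum of the other two.
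\end{theorem}

These are all the conclusions of Theorems 5.1 and A.1 of \citet{kher2026}.

\emph{Proof sketch} (details in Appendices~\ref{app:setup}--\ref{app:anti}). Concentration and the usual exchange argument reduce the theorem to a sum of reciprocal optimism probabilities over the optimal arm's sample size $n$. Fairness noise matters only while $n$ is $O(\Lambda^2\log T/\epsilon^2)$. In that range, averaging over each of the four counts of a history costs $\sqrt{\log T}$, the slide costs another $\sqrt{\log T}$, and summing the two window factors over $n$ costs $(\Lambda+\Lambda^2)\log T/\epsilon^2$. This explains the exponent $7/2=4\cdot\frac12+\frac12+1$.

\citet{kher2026} impose their two conditions in their appendix, and the statement in their main text does not repeat them. The next result, proved in Appendix~\ref{app:example}, shows that the theorem is false if it is read with no condition at all.

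\begin{proposition}[Polynomial Regret without the Information Condition]\label{prop:example}
There is a fixed two-arm instance with $\lambda=\pi_{\min}=\rho_*=\mu_{*,0}=\mu_{*,1}=1/2$ for which $\E[R_\lambda(T)]\ge T^{1/5}$ for infinitely many $T$. In particular, \eqref{eq:count} and \eqref{eq:dep} fail on it.
\end{proposition}

\section{Discussion and Conclusion}

The regret bounds for fair classifier selection follow from one-dimensional estimates, and boundary values of the means need no special treatment. Our analysis has some {\bf limitations}. It concerns immediate feedback, and we do not revisit the separate delayed-reward theorem of \citet{kher2026}. Their proof also passes through an intermediate estimate that is sharper than their theorem, with $\min\{\Lambda^2(\log T)^{9/2},(1+\Lambda^2)(\log T)^{5/2}\}$ as the last term of \eqref{eq:count}. We do not recover that refinement. Two questions for {\bf future work} are whether this last term is needed at all, and how far the information condition can be weakened.

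\appendix

\section{Regret Bound Proofs}

Fix $T\ge2$ and put $L=3\log T$. Then $L\ge2$, $e^{-L}=T^{-3}$, and $\sum_{0\le n<T}1/(n+1)\le L$. Selection does not depend on the incoming case, so we may generate in advance an IID stream of observations for each arm. The formula $d(q,p)=\int_q^p\frac{u-q}{u(1-u)}\,du$ gives the two standard inequalities
\begin{equation}\label{eq:kl}
d(q,p)\ge2(p-q)^2,\qquad\qquad d(q,p)\ge\frac{(p-q)^2}{2p}\quad\text{if }q<p.
\end{equation}

\subsection{Notation and Concentration}
\label{app:setup}

\paragraph{Posteriors}
After $k$ successes in $m$ trials, the posterior density on $[0,1]$ is
\[
f(x)=(m+1)\binom mk x^k(1-x)^{m-k}=\phi\,e^{-F(x)},\qquad F(x)=m\,d(\hat x,x),\quad \hat x=k/m.
\]
For $m=0$ take $\hat x=1$ and $F=0$. The function $F$ is convex, and the peak height $\phi=f(\hat x)$ lies in $[1,m+1]$. The posterior variance is $\frac{(k+1)(m-k+1)}{(m+2)^2(m+3)}$, which is at most both $\frac1{4(m+1)}$ and $\frac{k+1}{(m+2)^2}$. A density bounded by $\phi$ has variance at least $1/(12\phi^2)$, the uniform density being extremal. Hence
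\begin{equation}\label{eq:peak}
\phi\ge\frac{\sqrt{m+1}}2,\qquad\qquad \phi\ge\frac{m}{4\sqrt{k+1}}.
\end{equation}
Call a draw $\tilde x$ \emph{regular} if $F(\tilde x)\le L$. For $m<T$ this fails with probability at most $\phi e^{-L}\le T^{-2}$. The subscripts $\rho,0,1$ on $f,F,\phi$ refer to an arm's three posteriors.

\paragraph{Rates}
Let $\xi$ be a sum of at most four independent variables $\mathrm{Bin}(m_j,\gamma_j)$. Let $P^t$ be its mass function when each $\gamma_j$ is replaced by the tilt
\[
\gamma_j(t)=\frac{\gamma_je^t}{1-\gamma_j+\gamma_je^t},\qquad t\in[-\infty,\infty],
\]
with limits taken at $\pm\infty$. For each possible value $k$ of $\xi$, continuity gives a $t_k$ such that $P^{t_k}$ has mean $k$. Define the \emph{rate} $I(k)=\sum_jm_j\,d(\gamma_j(t_k),\gamma_j)$. For a single binomial it is $m\,d(k/m,\gamma)$.

With $\psi(t)=\log\E e^{t\xi}$ we have $P^t(k)=P^0(k)e^{tk-\psi(t)}$, and $I(k)=t_kk-\psi(t_k)$ for finite $t_k$. Thus
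\begin{equation}\label{eq:tilt}
\Prb(\xi=k)\,e^{I(k)}=P^{t_k}(k)\le1.
\end{equation}
This also holds for $t_k=\pm\infty$, when both sides equal one. If there are fewer than $T$ trials in all, summing over $k$ gives $\Prb(I(\xi)>L)\le T^{-2}$.

\paragraph{Histories}
Among the first $n<T$ observations of arm $a$, let $n_s$ come from subgroup $s$, let $k_s$ of these be positive predictions, and let $k$ be the total number of correct predictions. Reveal the four counts $n_0,k_0,k_1,k$ in this order. Given its predecessors, each of the first three is binomial. The last is a sum of independent binomials, one for each occupied cell of $(S,Z_a)$. Each count therefore has a rate under its conditional law. Let $D_n$ be the sum of the four rates. Call the history \emph{typical}, an event denoted by $G_n$, if each rate is at most $L$. Then $\Prb(G_n^c)\le4T^{-2}$.

For $n\ge1$, let $Q$ have the empirical law of $(S,Z_a)$ as its marginal, and in each cell let $C$ have the tilted success probability that defines the rate of $k$. By construction and the chain rule,
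\begin{equation}\label{eq:chain}
q_C=k/n,\qquad q_s=n_s/n,\qquad q_{Z,s}=k_s/n_s,\qquad nD(Q\Vert P_a)=D_n.
\end{equation}

\paragraph{Concentration}
Suppose the history is typical. Then $F_s(\mu_{a,s})\le L$, since this is the rate of $k_s$. Also $F_\rho(\rho_a)\le D_n\le4L$, by \eqref{eq:chain} and data processing. If $n_s<n\pi_s/2$, the first rate exceeds $n\pi_s/8$ by \eqref{eq:kl}. Therefore
\begin{equation}\label{eq:groups}
n_s+1\ge(n+1)\pi_{\min}/2\quad\text{for both $s$, whenever }n\ge8L/\pi_{\min}.
\end{equation}
By \eqref{eq:kl}, two points with $F\le4L$ are within $4\sqrt{L/(m+1)}$ of each other. So regular draws satisfy
\[
|\tilde\rho_a-\rho_a|\le4\sqrt{\frac{L}{n+1}},\qquad\qquad
|\tilde\mu_{a,s}-\mu_{a,s}|\le6\sqrt{\frac{L}{(n+1)\pi_{\min}}},
\]
where the second bound is trivial for $n<8L/\pi_{\min}$. Given $\epsilon>0$, set
\[
\nu_1=576\,\Lambda^2L/\epsilon^2,\qquad\qquad \nu_2=576\,(1+\Lambda^2)L/\epsilon^2.
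\]
If the history is typical and the draws involved are regular, we conclude that
\begin{equation}\label{eq:conc}
\lambda|\tilde g_a-g_a|\le\epsilon/2\quad\text{when }n+1>\nu_1,\qquad\qquad
|\tilde U_a-U_a|<\epsilon\quad\text{when }n+1>\nu_2.
\end{equation}

\subsection{Regret Bound (Theorem \ref{thm:main})}
\label{app:main}

From now on, $G_n$ and $D_n$ refer to the first $n$ observations $\mathcal H_n$ of the optimal arm. Let
\[
p_n=\Prb(\tilde U_*\ge U_*-\epsilon\mid\mathcal H_n),
\]
which is positive because the posteriors have full support. The following lemma is proved in Appendix~\ref{app:anti}.

\begin{lemma}[Waiting for the optimal arm]\label{lem:wait}
Under the hypothesis of Theorem~\ref{thm:main}, for every $\epsilon>0$,
\[
W:=\sum_{n<T,\ n+1\le\nu_2}\E\Big[\frac{\1_{G_n}}{p_n}\Big]\le\frac C{\epsilon^2}\Big[L+(\Lambda+\Lambda^2)L^{7/2}\Big].
\]
\end{lemma}

Let $B$ be a set of arms with gaps at least $2\epsilon$. We claim that
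\begin{equation}\label{eq:set}
\sum_{a\in B}\E[K_a(T)]\le\frac C{\epsilon^2}\Big[|B|(1+\Lambda^2)L+(\Lambda+\Lambda^2)L^{7/2}\Big].
\end{equation}
We always have $|\tilde U_a-U_a|\le1+\lambda$, so no arm of $B$ is ever selected if $\epsilon>1+\lambda$. We may thus assume that $B$ is nonempty and $\epsilon\le1+\lambda$, which gives $\nu_2\ge1$.

\medskip\noindent\textbf{1. Discard two kinds of rounds.}
First discard the rounds in which some arm of $B\cup\{a^*\}$ has an atypical history or an irregular draw. For one arm and one round, a union bound over $n<T$ bounds this probability by $4/T+3/T^2\le6/T$. So we discard at most $6(|B|+1)$ rounds in expectation. Next discard the rounds that select an arm of $B$ whose current sample size $n$ has $n+1\le\nu_2$. There are at most $|B|\nu_2$ of them.

\medskip\noindent\textbf{2. Exchange.}
In a remaining round with $A_t\in B$, \eqref{eq:conc} gives
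\[
\max_a\tilde U_a=\tilde U_{A_t}<U_{A_t}+\epsilon\le U_*-\epsilon .
\]
Applying \eqref{eq:conc} to $a^*$ shows that its sample size $n$ must have $n+1\le\nu_2$. Let $E_{t,n}$ be the event that $a^*$ enters round $t$ with exactly $n$ observations, that $G_n$ holds, and that all other arms draw utilities below $U_*-\epsilon$. This event is determined by the past and the other arms' draws. Given these, on $E_{t,n}$ the learner selects $a^*$ with probability at least $p_n$. Hence
\[
\sum_{t\le T}\Prb(E_{t,n})\le\E\Big[\frac1{p_n}\sum_{t\le T}\1_{E_{t,n}}\1\{A_t=a^*\}\Big]\le\E\Big[\frac{\1_{G_n}}{p_n}\Big],
\]
because $a^*$ is selected at most once with sample size $n$. The left side of \eqref{eq:set} is therefore at most $6(|B|+1)+|B|\nu_2+W$, and Lemma~\ref{lem:wait} proves the claim.

\medskip\noindent\textbf{3. Read off the bounds.}
Taking $B=\{a\}$ and $\epsilon=\Delta_a/2$ gives \eqref{eq:count}, and hence \eqref{eq:dep}. Taking $B=\{a:\Delta_a\ge u\}$ and $\epsilon=u/2$ gives, with $H=C[N(1+\Lambda^2)L+(\Lambda+\Lambda^2)L^{7/2}]$,
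\[
\E[R_\lambda(T)]=\int_0^\infty\sum_{a:\Delta_a\ge u}\E[K_a(T)]\,du\le\int_0^\infty\min\{T,H/u^2\}\,du=2\sqrt{HT}.
\]
This proves \eqref{eq:free}. Either condition in the last sentence of the theorem implies $\Lambda(\log T)^{5/2}\le(1+\Lambda)N$, and so $(\Lambda+\Lambda^2)(\log T)^{7/2}\le(1+\Lambda)^2N\log T$. \qed

\subsection{Proof of Lemma \ref{lem:wait}}
\label{app:anti}

\begin{lemma}[Averaging over one count]\label{lem:moment}
If $\xi$ is a sum of at most four independent binomials, then
$\E\big[e^{I(\xi)}\1\{I(\xi)\le L\}\big]\le9\sqrt L$.
\end{lemma}

\begin{proof}
Let $[t_-,t_+]$ be the smallest interval containing $0$ and all $t_k$ with $I(k)\le L$. For these $k$ we have $P^{t_k}(k)\le P^0(k)+\int_{t_-}^{t_+}|\partial_tP^t(k)|\,dt$. Moreover $\partial_tP^t(k)=(k-\psi'(t))P^t(k)$, and $\psi'(t)$ is the mean of $P^t$. By \eqref{eq:tilt} and Cauchy--Schwarz, the expectation is at most
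\[
1+\int_{t_-}^{t_+}\sqrt{\operatorname{Var}(P^t)}\,dt.
\]
Write $\gamma_j(t)=\sin^2\alpha_j(t)$ with $\alpha_j\in[0,\pi/2]$. Since $\gamma_j'(t)=\gamma_j(t)(1-\gamma_j(t))$,
\[
\sqrt{\operatorname{Var}(P^t)}\le\sum_j\sqrt{m_j\gamma_j(t)(1-\gamma_j(t))}=2\sum_j\sqrt{m_j}\,\alpha_j'(t).
\]
Jensen's inequality gives $d(\sin^2\alpha,\sin^2\beta)\ge-2\log\cos(\alpha-\beta)\ge(\alpha-\beta)^2$. Thus $\sum_jm_j(\alpha_j(t_\pm)-\alpha_j(0))^2\le L$. There are at most four terms, so $\sum_j\sqrt{m_j}\,|\alpha_j(t_\pm)-\alpha_j(0)|\le2\sqrt L$. The integral is therefore at most $8\sqrt L$.
\end{proof}

\begin{lemma}[Window and slide]\label{lem:beta}
Let $\tilde x$ have a posterior density $f=\phi e^{-F}$, and let $x\in[0,1]$ have $f(x)>0$.
\begin{enumerate}
\item[(a)] For $h>0$, \ $1/\Prb(|\tilde x-x|\le h)\le1+1/(hf(x))$.
\item[(b)] If $F(x)\le4L$ and $0\le\tau\le1/(40\phi\sqrt L)$, then $F(x+\tau(1-x))\le F(x)+1$.
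\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend $f$ by zero. Log-concavity gives $f(x+u)f(x+v)\ge f(x)f(x+u+v)$ for $u,v\ge0$. Integrating over $u\in[0,h]$ and $v\ge0$ yields
\[
\Prb(x\le\tilde x\le x+h)\ge hf(x)\,\Prb(\tilde x>x+h).
\]
Adding the mirror inequality, we find that $p=\Prb(|\tilde x-x|\le h)$ satisfies $p\ge hf(x)(1-p)$.

(b) Let $v=x+\tau(1-x)$ and $\delta=F(v)-F(x)$. If $x=1$ or $v\le\hat x$, then $\delta\le0$. Otherwise put $w=1-\hat x/v\in(0,1]$, so that $F'(v)=mw/(1-v)$. By \eqref{eq:kl}, $2F(v)\ge mvw^2\ge kw^2$, and so $(k+1)w^2\le1+2F(v)$. Convexity and \eqref{eq:peak} now give
\[
\delta\le(v-x)F'(v)=\frac{\tau\,mw}{1-\tau}\le8\tau\phi\sqrt{1+2F(v)}\le\frac15\sqrt{\frac{1+8L+2\delta}{L}}.
\]
If $\delta>1$, the right side is at most $\sqrt{11\delta}/5<\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
We split the sum at $\nu_1$.

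\medskip\noindent\textbf{1. The joint range $n+1\le\nu_1$.}
This range is empty if $\lambda=0$, so the information condition is available. Fix a typical history. Applying \eqref{eq:info} to the law $Q$ in \eqref{eq:chain} gives a point $(\rho,\mu_0,\mu_1)$ of utility at least $U_*$ with
\[
F_\rho(\rho)+F_0(\mu_0)+F_1(\mu_1)\le D_n\le4L.
\]
For $n=0$ take the true parameter. For this history, label the subgroups so that $\phi_1\ge\phi_0$. We may also assume $\mu_1\le1/2$, since reflecting both subgroup coordinates by $x\mapsto1-x$ preserves the gap and merely exchanges successes with failures.

Put $\tau_0=1/(40\phi_1\sqrt L)$ and $v_s(\tau)=\mu_s+\tau(1-\mu_s)$. For $0\le\tau\le\tau_0$, Lemma~\ref{lem:beta}(b) applies to both subgroups, so
\[
f_s(v_s(\tau))\ge\phi_s\,e^{-F_s(\mu_s)-1}.
\]
Also $|v_0(\tau)-v_1(\tau)|\le|\mu_0-\mu_1|$. Hence $\tilde U_*\ge U_*-\epsilon$ whenever the following three events occur.
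\begin{itemize}
\item[(i)] \emph{$\tilde\mu_1=v_1(\tau)$ for some $\tau\in[0,\tau_0]$.} These values fill an interval of length at least $\tau_0/2$, so the reciprocal probability is at most $80\sqrt L\,e^{F_1(\mu_1)+1}$.
\item[(ii)] \emph{$|\tilde\mu_0-v_0(\tau)|\le\epsilon/(2\lambda)$ for that $\tau$.} Given $\tilde\mu_1$, Lemma~\ref{lem:beta}(a) and \eqref{eq:peak} bound the reciprocal probability by $e^{F_0(\mu_0)+1}\big(1+\frac{4\lambda}{\epsilon\sqrt{n_0+1}}\big)$.
\item[(iii)] \emph{$|\tilde\rho_*-\rho|\le\epsilon/2$.} In the same way, the reciprocal probability is at most $e^{F_\rho(\rho)}\big(1+\frac4{\epsilon\sqrt{n+1}}\big)$.
\end{itemize}
By \eqref{eq:groups}, both subgroups have $1/(n_s+1)\le b_n$ for the deterministic numbers
\[
b_n=\frac2{(n+1)\pi_{\min}}+\1\{n<8L/\pi_{\min}\},\qquad\text{which satisfy}\quad\sum_{n<T}b_n\le\frac{11L}{\pi_{\min}}.
\]
The three draws are independent given the history, so on $G_n$,
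\[
\frac1{p_n}\le C\sqrt L\,e^{D_n}\Big(1+\frac1{\epsilon\sqrt{n+1}}\Big)\Big(1+\frac{\lambda\sqrt{b_n}}{\epsilon}\Big).
\]
Only $e^{D_n}$ is random on the right. Applying Lemma~\ref{lem:moment} conditionally to $k,k_1,k_0,n_0$ in turn gives $\E[e^{D_n}\1_{G_n}]\le9^4L^2$. The range has at most $\nu_1$ terms, so by Cauchy--Schwarz its contribution to $W$ is at most
\[
CL^{5/2}\sqrt{\Big(\nu_1+\frac L{\epsilon^2}\Big)\Big(\nu_1+\frac{11\Lambda^2L}{\epsilon^2}\Big)}
\le\frac{C(\Lambda+\Lambda^2)L^{7/2}}{\epsilon^2}.
\]

\medskip\noindent\textbf{2. The scalar range $\nu_1<n+1\le\nu_2$.}
Let $r_n=\Prb(\tilde\rho_*\ge\rho_*-\epsilon/2\mid\mathcal H_n)$. Both subgroup draws are regular with conditional probability at least $1-2T^{-2}\ge1/2$, so \eqref{eq:conc} gives $p_n\ge r_n/2$ on $G_n$. We bound $\E[1/r_n]$ over all histories, using that the number of correct predictions is $\mathrm{Bin}(n,\rho_*)$. Put $h=\epsilon/4$ and $x=\rho_*-h$, and let $k$ be a value of this count with probability $\beta_k>0$.

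If $k\ge nx$, the posterior mode is at least $x$. Lemma~\ref{lem:beta}(a) at the mode gives
\[
\frac1{r_n}\le1+\frac2{h\sqrt{n+1}}\le2+\frac1{h^2(n+1)}.
\]
If $k<nx$, then $0<x<\rho_*<1$, and the same lemma at $x$ gives $1/r_n\le1+1/(hf_\rho(x))$. The binomial coefficients in $\beta_k$ and $f_\rho$ cancel:
\[
\frac{\beta_k}{f_\rho(x)}=\frac{e^{-nd(x,\rho_*)}}{n+1}\Big(\frac{x(1-\rho_*)}{\rho_*(1-x)}\Big)^{nx-k}\le\frac{(1-h)^{nx-k}}{n+1}.
\]
These ratios sum over $k<nx$ to at most $1/(h(n+1))$. Thus $\E[1/r_n]\le2+2/(h^2(n+1))$, and this range contributes at most $4\nu_2+64L/\epsilon^2\le C(1+\Lambda^2)L/\epsilon^2$. Adding the two ranges proves the lemma.
\end{proof}

\subsection{The Counterexample (Proposition \ref{prop:example})}
\label{app:example}

Let $S$ be a fair coin, $Y=1-S$, and $\lambda=1/2$. Arm 1 predicts a feature that is a fair coin independent of $S$, and has cost $3/4$. Arm 2 predicts $S$ and has cost $0$. Then $U_1=-1/4$ and $U_2=-1/2$, and all three means of arm 1 equal $1/2$. Since $\tilde U_2\ge-1/2$ always, arm 1 can be selected only if its draw $(\rho,\mu_0,\mu_1)$ satisfies
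\begin{equation}\label{eq:escape}
2\rho-(\mu_1-\mu_0)\ge1/2.
\end{equation}

Let $E$ be the event that the first $2m$ observations of arm 1 all have $Z_1=S$, with $m$ from each subgroup. Its probability is $\binom{2m}m4^{-2m}\ge4^{-m}/(2m+1)$. On $E$ all these predictions are wrong, and the resulting joint posterior density is
\[
(2m+1)(m+1)^2\big[(1-\rho)^2(1-\mu_0)\mu_1\big]^m.
\]
Under \eqref{eq:escape}, the four factors in the bracket sum to at most $5/2$, so their product is at most $(5/8)^4<1/6$. A draw from this posterior therefore satisfies \eqref{eq:escape} with probability at most $(2m+1)^3(5/8)^{4m}$.

Take $T=6^m$ with $m$ large. By a union bound over rounds, given $E$, arm 1 is selected at most $2m$ times with probability at least $1/2$. Consequently
\[
\E[R_\lambda(T)]\ge\frac{4^{-m}}{2m+1}\cdot\frac12\cdot\frac{6^m-2m}4 .
\]
Since $3/2>6^{1/5}$, this exceeds $T^{1/5}$ for all large $m$. \qed

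\end{document}
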